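# A Cube-Root Barrier for Comparator-Variance Regret in Unconstrained Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Jacobsen, Cesa-Bianchi and Zhao (2026) give parameter-free algorithms for the stochastically extended adversarial (SEA) model whose regret depends on gradient noise and drift only at the comparator $u$. Their analysis needs every sampled loss to be smooth, whereas the model normally asks this only of the expected losses. We determine the cost of the weaker assumption. For $G$-Lipschitz convex losses on $\mathbb R^d$ with $L$-smooth expectations, the bound acquires the additive term
$$\min\{(dLG^2\|u\|^4T)^{1/3},\ G\|u\|\sqrt T\}.$$
Their algorithms attain this term up to logarithms. Every first-order learner with bounded regret at the origin incurs it against large enough comparators, even when the gradient at $u$ is one fixed vector. Both results extend to dynamic regret. In contrast, a learner tuned to a known bound on $\|u\|$ can have $O(\log T)$ regret on such instances. We also find the minimax rate for a known radius in the absence of drift.

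## 1 Introduction

In unconstrained online learning, a learner picks $w_t\in\mathbb R^d$ on each of $T$ rounds, pays a convex loss $f_t(w_t)$, and receives a subgradient $g_t$ at $w_t$. Its dynamic regret against a sequence $u_{1:T}$ is
$$\mathrm{Reg}_T(u_{1:T})=\sum_{t=1}^T\big(f_t(w_t)-f_t(u_t)\big).$$
We write $P_T=\sum_{t\ge2}\|u_t-u_{t-1}\|$ for the path length, and $\mathrm{Reg}_T(u)$ when the sequence is constant. This paper asks how far the regret on random losses can be controlled by their behavior at the comparator alone.

### 1.1 Adaptivity to Noise and Drift

In the SEA model (Sachs et al., 2022), the environment selects a distribution $\mathfrak D_t$, which may depend on the past, and draws $f_t$ from it. Let $F_t$ be the expected loss. On bounded domains, optimistic methods have regret of order $\bar\sigma+\bar\Sigma$ (Sachs et al., 2022; Chen et al., 2024). Here $\bar\sigma^2$ sums the gradient variances, $\bar\Sigma^2$ sums the squared changes of $\nabla F_t$, and each summand is a supremum over the domain.

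These results require smoothness of $F_t$ only. They therefore cover hinge, absolute and newsvendor losses with continuously distributed data, whose kinks disappear on averaging.

### 1.2 Parameter-Free Bounds at the Comparator

A parameter-free learner competes with all comparator norms at once and has bounded regret at the origin. With a known Lipschitz constant, this usually costs a logarithmic factor (McMahan and Streeter, 2012; Orabona and Pál, 2016). Larger prices are known when the scale of the gradients is also unknown (Carmon and Hinder, 2024; Attia and Koren, 2024).

Wang et al. (2025) brought parameter-free learning to the SEA model, assuming smooth expected losses and using $\bar\sigma$ and $\bar\Sigma$. Zhao et al. (2026) replaced these suprema by the noise $\sigma$ and drift $\Sigma$ *at the comparator*. For a fixed $u$ their bound is
$$\tilde O\big(\|u\|(\sigma+\Sigma)+L\|u\|^2\big)\tag{1}$$
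plus lower-order terms. Their proof applies a deterministic gradient-variation bound to the sampled losses, so it uses smoothness of each $f_t$.

Related work leaves this assumption in place. The comparator-gradient bounds of Gao et al. (2026) also need each loss to be smooth. Yu and Zhao (2026) require smoothness only on the feasible set, but return to a supremum over that set. This leaves the following question.

*Does a parameter-free bound such as (1) survive when only the expected losses are smooth, and if not, what replaces it?*

### 1.3 Our Contributions

The bound does not survive, and we identify its replacement up to logarithmic factors. Table 1 compares the results.

**Table 1.** Expected static regret for $G=L=1$ and $\|u\|\le M$, with $s=\sigma^2+\Sigma^2$. Logarithms and the worst-case cap $M\sqrt T$ are omitted.

| Smoothness | Learner | Reference | Regret |
|---|---|---|---|
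| expected loss | parameter-free | Wang et al. (2025) | $M(\bar\sigma+\bar\Sigma)+M^2$ |
| every loss | parameter-free | Zhao et al. (2026) | $M\sqrt s+M^2$ |
| expected loss | parameter-free | Theorems 4, 5, 7 | $M\sqrt s+(dM^4T)^{1/3}$, tight |
| expected loss | known $M$, $\Sigma=0$ | Theorems 4, 6, 7 | $\min\{M\sqrt s+(dM^4T)^{1/3},\ M\sqrt{ds}+dM^2\}$, tight |

**Parameter-free regret.** We prove a cube-root lower bound on instances with $\sigma=\Sigma=0$, and a matching upper bound for the algorithms of Zhao et al. The bounds agree in the horizon, dimension, smoothness, Lipschitz constant, comparator norm and path length. The exponent $1/3$ already appears in one dimension, with i.i.d. losses and full information.

**Known radius.** We give an algorithm that uses a bound on $\|u\|$ and replaces the cube-root term by a polylogarithmic one. Adapting to the comparator norm thus has a polynomial price here, even though $G$ and $L$ are known. The algorithm pays a factor $\sqrt d$ on the noise term, and a second lower bound shows that this is necessary.

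**Notations.** Norms are Euclidean, $x_+=\max\{x,0\}$ and $x_-=(-x)_+$. We write $\mathcal D_F(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$. The letters $c,C$ denote positive absolute constants, and $\tilde O,\tilde\Theta$ hide logarithms. Finally, set
$$\Psi(B)=\min\big\{(dLG^2B^4T)^{1/3},\ GB\sqrt T\big\}.$$

**Organization.** Section 2 fixes the model and treats one dimension. Section 3 gives the parameter-free rate, Section 4 studies a known radius, and Section 5 lists what remains open. The appendices contain the proofs.

## 2 Warm Up: An Obstruction in One Dimension

### 2.1 Setting

Let $\mathbb E_t$ condition on everything fixed before $f_t$ is drawn, including $w_t$ and $\mathfrak D_t$. An environment is *admissible* if each $f_t$ is convex and $G$-Lipschitz on $\mathbb R^d$ and each $F_t=\mathbb E_tf_t$ is $L$-smooth. Comparators are deterministic. Learners may randomize, and we assume $\mathbb E\|w_t\|<\infty$.

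At any point fixed before the draw, $f_t$ is almost surely differentiable (Lemma 11). Define
$$z_t=\nabla f_t(u_t),\qquad \mu_t=\nabla F_t(u_t),\qquad
\sigma^2=\mathbb E\sum_{t=1}^T\|z_t-\mu_t\|^2,\qquad \Sigma^2=\mathbb E\sum_{t=2}^T\|\mu_t-\mu_{t-1}\|^2.$$
We write $\sigma(u)$ to indicate a fixed comparator. For i.i.d. losses and a fixed comparator, $\Sigma=0$.

**Remark 1.** For fixed comparators, these quantities agree up to a factor of two with the expectations of those in Zhao et al. (2026). For moving comparators, they evaluate two consecutive losses at the same point $u_{t-1}$. Our $\sigma$ exceeds theirs by at most $G$, and by smoothness our $\Sigma$ exceeds theirs by at most $L\sqrt{2MP_T}$, where $M=\max_t\|u_t\|$. These differences do not grow with $T$.

### 2.2 Rare Demands

Our examples use the rounded hinge
$$\phi_b(x)=\begin{cases}0,&x\le0,\\ x^2/(2b),&0\le x\le b,\\ x-b/2,&x\ge b.\end{cases}$$
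It is convex, $1$-Lipschitz and $1/b$-smooth, and $x_+-b/2\le\phi_b(x)\le x_+$.

Consider a newsvendor who stocks $w$ at unit cost $Gq$. With probability close to $q$, a demand of size $M$ arrives and costs $G\phi_b(M-w)$. At $w=M$ the gradient is always $Gq$, so this comparator has no noise.

About $N=qT$ demands arrive, and uncertainty about their rate costs $GM\sqrt N$. Because demands are rare, a width $b\approx Gq/L$ already makes the *expected* loss $L$-smooth. The rounding costs the comparator about $GbN$, which leaves
$$GM\sqrt N-\frac{G^2N^2}{LT}.$$
The maximum over $N$ has order $(LG^2M^4T)^{1/3}$. If every loss had to be $L$-smooth, we would need $b\approx G/L$, and the same calculation would give the term $LM^2$ in (1).

**Theorem 1 (Two-Comparator Trade-off).** *Let $d=1$, $LM\ge G$, $T\ge144$ and $N=\min\{T/4,\ (LMT/(144G))^{2/3}\}$. There are two admissible i.i.d. environments, labeled $+$ and $-$, both with $\sigma(M)=0$ and $\sigma(0)\le G\sqrt{2N}$, such that every learner satisfies*
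$$\mathbb E_-\mathrm{Reg}_T(0)+\mathbb E_+\mathrm{Reg}_T(M)\ge \frac{GM\sqrt N}{16}.$$
*This holds even if the learner observes each entire loss function.*

This excludes (1), and also much weaker forms of adaptation to the comparator norm.

**Corollary 2.** *Let $d=G=L=1$ and fix $j,\kappa>0$. For large $T$, no learner satisfies*
$$\mathbb E\,\mathrm{Reg}_T(u)\le\big((2+|u|)\ln T\big)^j\big(\sigma(u)+T^{1/3-\kappa}\big)$$
*for all $u\in\mathbb R$ and all admissible i.i.d. environments.*

## 3 Parameter-Free Regret Bounds

### 3.1 A Black-Box Upper Bound via First Moments

Put $\Gamma_t=\mathcal D_{F_t}(u_t,w_t)$ and $\Gamma=\mathbb E\sum_t\Gamma_t$. Since $\mathbb E_tg_t=\nabla F_t(w_t)$,
$$\mathbb E\,\mathrm{Reg}_T(u_{1:T})=\mathbb E\sum_t\langle g_t,w_t-u_t\rangle-\Gamma.\tag{2}$$
Following Yan et al. (2024), Zhao et al. use the negative term to cancel $\sum_t\|g_t-z_t\|^2$. Smoothness of the expected loss gives too little control of this second moment. It does control the first moment, at a cost of $\sqrt d$.

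**Lemma 3.** *In an admissible environment, $\mathbb E_t\|g_t-z_t\|\le2\sqrt{\pi dL\,\Gamma_t}$.*

The proof perturbs the comparator by a Gaussian vector, as in randomized smoothing (Duchi et al., 2012). The perturbation appears only in the analysis.

**Theorem 4 (Upper Bound).** *Fix $u_{1:T}$. Suppose that, for numbers $A,B\ge0$ and all gradients of norm at most $G$, a learner guarantees*
$$\sum_{t=1}^T\langle g_t,w_t-u_t\rangle\le A+B\sqrt{\sum_{t=1}^T\|g_t-g_{t-1}\|^2},\qquad g_0=0.\tag{3}$$
*Then in every admissible environment*
$$\mathbb E\,\mathrm{Reg}_T(u_{1:T})\le A+B(G+2\sigma+\Sigma)+5\Psi(B).$$

Building on Jacobsen and Cutkosky (2022), Zhao et al. (2026, Appendix A.3) prove (3) for all fixed $u$ simultaneously, with
$$A=O(\epsilon G+G\|u\|\iota),\qquad B=O(\|u\|\sqrt\iota),\qquad \iota=\max\{1,\ln(\|u\|\sqrt T/\epsilon)\}.$$
For moving comparators of norm at most $M$, their Algorithm 3 satisfies (3) with $B=\tilde O(\sqrt{M^2+MP_T})$. For fixed $G$ and tuning constants, it has $A=\tilde O(1+M^2+P_T)$ (their Appendix C.1). Theorem 4 applies to both algorithms unchanged.

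### 3.2 A Matching Lower Bound via Hidden Kinks

Call a learner *$\epsilon$-safe* if $\sum_{t\le T}\langle g_t,w_t\rangle\le\epsilon G$ for every sequence with $\|g_t\|\le G$ and every value of its random seed. This is the usual parameter-free guarantee at the origin. The algorithms above have it with $\epsilon$ independent of $T$ and $d$.

**Theorem 5 (Parameter-Free Lower Bound).** *Let $K\ge1$ be an integer, $T\ge CK$ and $M\ge\max\{C\epsilon\sqrt d,\ G/L\}$. For every $\epsilon$-safe learner with gradient feedback, there are an admissible environment and a deterministic sequence $u_{1:T}$ with*
$$\max_t\|u_t\|\le M,\qquad P_T\le(K-1)M,\qquad\sigma=\Sigma=0,$$
*such that*
$$\mathbb E\,\mathrm{Reg}_T(u_{1:T})\ge c\,\Psi(M\sqrt K).$$
*The environment does not react to the learner's decisions.*

We give the newsvendor $d$ products, each with one of two demand sizes. A safe learner can leave the origin only after it has accumulated wealth. We make the gradients near the origin a fair game, so the learner rarely gets far enough to see a kink. The demand sizes are correlated with the fluctuations of this game, which benefits the comparator. The correlation is weak enough that the conditional expected losses remain smooth.

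Theorems 4 and 5 match in their additive term. The term $M\sqrt s$ is also necessary, by Theorem 7 below. Hence, under the conditions of Theorem 5, the minimax static regret of safe learners over $\|u\|\le M$ and $\sigma^2+\Sigma^2\le s\le G^2T$ is
$$\tilde\Theta\big(M\sqrt s+\Psi(M)\big).$$
In particular, once $d\ge\sqrt T$, even a constant gradient at the comparator gives no improvement over the worst-case rate.

## 4 Learning with a Known Radius

### 4.1 An Algorithm via One-Sided Penalties

Suppose now that the learner knows $M\ge\|u\|$ and need not be safe. Convexity gives
$$\langle g_t,w_t-u\rangle\ge\langle z_t,w_t-u\rangle.$$
So the *negative part* of the instantaneous linear regret is controlled at the comparator. We design a second-order bound that charges only for this part.

Algorithm 1 uses exponential weights over decisions and learning rates, as do Squint and MetaGrad (Koolen and van Erven, 2015; van Erven and Koolen, 2016), but with the one-sided potential
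$$\chi(x)=x-100\,x_-^2.$$
Lifting the decision and learning rate to a cone keeps the weights jointly log-concave. For a centered log-concave variable, the negative part controls the whole variance. Log-concave weights have been used for contextual search (Paes Leme et al., 2022), and conic lifting for learning-rate-free optimization (Grand-Clément et al., 2026).

Two further devices handle the mean gradient. We learn a coefficient for a hint $h_t$, as in Cutkosky (2019). Since Lemma 3 controls only a first moment, the hint is a robust center of recent gradients (Nemirovski and Yudin, 1983; Hsu and Sabato, 2016).

> **Algorithm 1: One-Sided Exponential Weights**
>
> **Input:** $M$, $G$ and $T\ge2$. Let $k$ be the smallest odd integer with $k\ge\log_2T$.
>
> **Initialize:** let $p_1$ be the uniform density on the convex body
> $$\mathcal K=\{(\eta,\eta v,\eta y):\ 0\le\eta\le\tfrac1{96GM},\ \|v\|\le2M,\ 0\le y\le\tfrac MG\}\subset\mathbb R^{d+2}.$$
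>
> **For** $t=1,\dots,T$:
> 1. If $t\le k$, set $h_t=0$. Otherwise, for each of $g_{t-k},\dots,g_{t-1}$, take the smallest closed ball centered there that contains a majority of these $k$ vectors. Let $h_t$ be a center with the least radius.
> 2. Let $(\bar\eta,\bar\theta,\bar\nu)$ be the mean of $p_t$. Play $w_t=(\bar\theta-\bar\nu h_t)/\bar\eta$ and receive $g_t$.
> 3. Set $Y_t(\eta,\theta,\nu)=\langle g_t,\ \eta w_t-\theta+\nu h_t\rangle$ and $p_{t+1}\propto p_t\,e^{\chi(Y_t)}$.

**Theorem 6 (Known-Radius Upper Bound).** *Let $LM\ge G$. In every admissible environment and for every $\|u\|\le M$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Reg}_T(u)=\tilde O\big(M\sqrt d\,(\sigma+\Sigma)+d^2LM^2\big).$$
*If $\Sigma=0$, it satisfies*
$$\mathbb E\,\mathrm{Reg}_T(u)=O\big(M\sigma\sqrt{d\ln T}+dLM^2\ln T\big).$$

On the static instances of Theorem 5, Algorithm 1 therefore has logarithmic regret. This is consistent with Theorem 1, because its regret at the origin may be as large as $M\sigma(0)$.

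### 4.2 The Minimax Rate

Theorem 4 pays an additive cube root, while Theorem 6 pays a factor $\sqrt d$. No learner avoids both.

**Theorem 7 (Known-Radius Lower Bound).** *Let $d\ge3$, $LM\ge G$ and $s\ge0$. For every learner, even one that knows all parameters and observes each entire loss, there are an admissible i.i.d. environment and $\|u\|\le M$ with $\sigma^2(u)\le s$ such that*
$$\mathbb E\,\mathrm{Reg}_T(u)\ge c\min\Big\{GM\sqrt T,\ \ M\sqrt s+(dLG^2M^4T)^{1/3},\ \ M\sqrt{ds}+dLM^2\Big\}.$$
*The weaker bound $c\min\{GM\sqrt T,M\sqrt s\}$ holds for every $d\ge1$.*

When $\Sigma=0$, the better of Theorems 4 and 6 matches this up to logarithms.

## 5 Conclusion

The SEA guarantee of Zhao et al. (2026) depends on smoothness of the individual losses. When only expected losses are smooth, it must be increased by $\Psi(\sqrt{M^2+MP_T})$, and their algorithms already attain this term up to logarithms. A known radius removes its polynomial dependence on the horizon.

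Some questions remain. For a known radius and nonzero drift, our additive terms differ by a factor $d$. The dimension dependence in Theorem 5 uses gradient feedback and $M\ge C\epsilon\sqrt d$, and we have not determined the parameter-free rate without these conditions. Finally, Algorithm 1 needs the mean of a log-concave density on each round, and a closed-form alternative would be useful.

## References

- A. Agarwal, P. Bartlett, P. Ravikumar and M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inf. Theory*, 2012.
- A. Attia and T. Koren. How free is parameter-free stochastic optimization? *ICML*, 2024.
- A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 1999.
- Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. *COLT*, 2024.
- S. Chen, Y.-J. Zhang, W.-W. Tu, P. Zhao and L. Zhang. Optimistic online mirror descent for bridging stochastic and adversarial online convex optimization. *JMLR*, 2024.
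- A. Cutkosky. Combining online learning guarantees. *COLT*, 2019.
- J. Duchi, P. Bartlett and M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, 2012.
- V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NIPS*, 2016.
- W. Gao, C. He and M. Udell. Small gradient norm regret for online convex optimization. Preprint, 2026.
- J. Grand-Clément, J. Kwon and F. Orabona. Conic-lifting for learning-rate-free convex optimization. arXiv:2610.39531, 2026.
- D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
- A. Jacobsen and A. Cutkosky. Parameter-free mirror descent. *COLT*, 2022.
- W. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. *COLT*, 2015.
- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
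- H. B. McMahan and M. Streeter. No-regret algorithms for unconstrained online convex optimization. *NIPS*, 2012.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
- F. Orabona and D. Pál. Coin betting and parameter-free online learning. *NIPS*, 2016.
- R. Paes Leme, C. Podimata and J. Schneider. Corruption-robust contextual search through density updates. *COLT*, 2022.
- S. Sachs, H. Hadiji, T. van Erven and C. Guzmán. Between stochastic and adversarial online convex optimization: Improved regret bounds via smoothness. *NeurIPS*, 2022.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- T. van Erven and W. Koolen. MetaGrad: Multiple learning rates in online learning. *NIPS*, 2016.
- S. Wang, A. Barik, P. Zhao and V. Y. F. Tan. Parameter-free algorithms for the stochastically extended adversarial model. *NeurIPS*, 2025.
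- Y.-H. Yan, P. Zhao and Z.-H. Zhou. A simple and optimal approach for universal online learning with gradient variations. *NeurIPS*, 2024.
- H. Yu and P. Zhao. A simple and unified method for gradient-variation regret. arXiv:2610.26473, 2026.
- Y. Zhao, A. Jacobsen, N. Cesa-Bianchi and P. Zhao. Gradient-variation regret bounds for unconstrained online learning. arXiv:2604.11151, 2026.

## A Proofs for Section 2

### A.1 Proof of Theorem 1

We use Le Cam's two-point method. Set
$$q=N/T,\qquad\alpha=\frac1{4\sqrt N},\qquad q_\pm=(1\pm\alpha)q,\qquad b=3Gq/L.$$
The assumptions give $N\ge1$, so $\alpha\le1/4$ and $q_+\le\min\{2q,1/2\}$. In environment $\pm$, draw independent $\xi_t\sim\mathrm{Bernoulli}(q_\pm)$ and let
$$f_t(w)=G\big[q\,(w+\phi_b(-w))+\xi_t\,\phi_b(M-w)\big].$$
These losses are convex, with derivatives in $[-G,Gq]$. Their expectation $F_\pm$ has smoothness at most $G(q+q_\pm)/b\le L$. Since $f_t'(M)=Gq$, we have $\sigma(M)=0$. Also $\sigma^2(0)\le G^2q_+T\le2G^2N$.

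Let $\bar w$ be the projection of $w$ onto $[0,M]$. From $\phi_b(x)\ge x_+-b/2$,
$$F_\pm(w)\ge G\big[q\bar w+q_\pm(M-\bar w)-\tfrac32qb\big].$$
As $F_+(M)=GqM$ and $F_-(0)\le Gq_-M$, this gives
$$F_+(w)-F_+(M)\ge Gq\big[\alpha(M-\bar w)-\tfrac32b\big],\qquad F_-(w)-F_-(0)\ge Gq\big[\alpha\bar w-\tfrac32b\big].$$

By Lemma 11(d), the two laws of $\xi_{1:T}$ satisfy
$$\mathrm{KL}(\mathbb P_-\|\mathbb P_+)\le\frac{T(2\alpha q)^2}{q_+(1-q_+)}\le8N\alpha^2=\tfrac12.$$
Their total variation distance is thus at most $1/2$, and $\mathbb E_+[M-\bar w_t]+\mathbb E_-[\bar w_t]\ge M/2$ for each $t$. Summing over rounds,
$$\mathbb E_-\mathrm{Reg}_T(0)+\mathbb E_+\mathrm{Reg}_T(M)\ge\frac{GM\sqrt N}8-\frac{9G^2N^2}{LT}\ge\frac{GM\sqrt N}{16},$$
where the last step uses $N^{3/2}\le LMT/(144G)$. ∎

### A.2 Proof of Corollary 2

Take $M=(\ln T)^{j+1}$ in Theorem 1. For large $T$, $\sqrt N=(MT/144)^{1/3}$. The proposed bound is $O((\ln T)^j\sqrt N)$ at $u=0$ and $T^{1/3-\kappa}\,\mathrm{polylog}(T)$ at $u=M$. Both are $o(M\sqrt N)$, which contradicts the theorem. ∎

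## B Proofs for Section 3

### B.1 Proof of Lemma 3

For every $y\in\mathbb R^d$, convexity gives
$$0\le\mathcal D_{f_t}(u_t+y,w_t)=\mathcal D_{f_t}(u_t+y,u_t)+\mathcal D_{f_t}(u_t,w_t)-\langle g_t-z_t,y\rangle.$$
Both divergences on the right are nonnegative, so their sum is at least $\langle g_t-z_t,y\rangle_+$. Taking expectations and using smoothness of $F_t$,
$$\mathbb E_t\langle g_t-z_t,y\rangle_+\le\tfrac L2\|y\|^2+\Gamma_t.$$
Averaging over $y\sim\mathcal N(0,\rho^2I)$ yields
$$\frac{\rho}{\sqrt{2\pi}}\,\mathbb E_t\|g_t-z_t\|\le\frac{Ld\rho^2}2+\Gamma_t.$$
Divide by $\rho$ and take the infimum over $\rho>0$. ∎

### B.2 Proof of Theorem 4

Since $\|g_t-z_t\|\le2G$, Lemma 3 and the Cauchy–Schwarz inequality give
$$\mathbb E\sum_t\|g_t-z_t\|^2\le4G\sqrt{\pi dLT\,\Gamma}.$$
Write $g_t=\mu_t+(z_t-\mu_t)+(g_t-z_t)$. The triangle inequality in $L^2$, with $\|\mu_1\|\le G$, gives
$$\Big(\mathbb E\sum_t\|g_t-g_{t-1}\|^2\Big)^{1/2}\le G+\Sigma+2\sigma+4(\pi dLG^2T\,\Gamma)^{1/4}.$$
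By (2), (3) and Jensen's inequality,
$$\mathbb E\,\mathrm{Reg}_T\le A+B(G+2\sigma+\Sigma)+4B(\pi dLG^2T)^{1/4}\Gamma^{1/4}-\Gamma.$$
Since $4ax^{1/4}-x\le3a^{4/3}$ for $a,x\ge0$, the last two terms total at most $3(\pi dLG^2B^4T)^{1/3}$. Also, (3) directly gives $\mathrm{Reg}_T\le A+2BG\sqrt T$. The claim follows because $3\pi^{1/3}\le5$. ∎

### B.3 Proof of Theorem 5

Take $C=2\cdot10^6$. Let $n=\lfloor T/K\rfloor$, and split the rounds into consecutive blocks $J_1,\dots,J_K$ of length $n$ or $n+1$. Set
$$m=\min\{d,\lfloor n/4000\rfloor\},\qquad N=\min\Big\{\frac n{20},\ \Big(\frac{LMmn}{4000G}\Big)^{2/3}\Big\},$$
$$q=\frac N{mn},\qquad r=\frac M{\sqrt m},\qquad\lambda=\frac G2,\qquad b=\frac{5Gq}L.$$
Since $LM\ge G$ and $n\ge4000m$, we have $N\ge m$. It follows that
$$qn\ge1,\qquad q\le\frac1{20m},\qquad b\le\frac r4.$$
Only the first $m$ coordinates are used.

**The instance.** Draw $I_1,\dots,I_T\in\{0,\dots,m\}$ independently, with $\mathbb P(I_t=i)=q$ for each $i\ge1$. For each block $j$ and each $i\ge1$, let
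$$X_{j,i}=\#\{t\in J_j:I_t=i\}-q|J_j|.$$
Given $I_{1:T}$, draw independent $U_{j,i}\in\{r/2,r\}$. The value $r$ has probability $3/4$ if $X_{j,i}>0$, and $1/4$ otherwise. For $t\in J_j$ put $u_{t,i}=U_{j,i}$, and define
$$f_t(w)=\lambda\sum_{i=1}^m\Big[q\big(w_i+\phi_b(-r-w_i)\big)+\mathbf 1\{I_t=i\}\,\phi_b(u_{t,i}-w_i)\Big].$$

Each value of $U$ defines a deterministic comparator sequence and an environment, in which $\mathfrak D_t$ is the law of $f_t$ given $U$ and $I_{<t}$. We show that all these environments are admissible. It then suffices to bound the regret averaged over $U$.

**Admissibility.** Each loss is convex, with gradient norm at most $\lambda(q\sqrt m+1)\le G$. Let $q_{t,i}=\mathbb P(I_t=i\mid U,I_{<t})$.

Changing $I_t$ changes at most two of the $X_{j,i}$, so it changes $\mathbb P(U\mid I_{1:T})$ by a factor of at most $9$. Averaging over $I_{>t}$ and applying Bayes' rule gives
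$$q_{t,i}\le9q.\tag{4}$$
The expected loss $F_t$ is separable, so its smoothness is at most $10\lambda q/b=L$.

We have $\nabla f_t(u_t)=\lambda q\sum_{i\le m}e_i$ on every round, so $\sigma=\Sigma=0$. Also $\|u_t\|\le M$ and $P_T\le(K-1)M$.

**A safe learner stays near the origin.** Put $e_0=0$ and $\ell_t=\lambda(q\sum_{i\le m}e_i-e_{I_t})$. Averaged over $U$, these vectors are independent with mean zero. If $\|w\|\le r/4$, then $u_{t,i}-w_i\ge b$ for all $i\le m$, so
$$\nabla f_t(w)=\ell_t,\qquad f_t(w)-f_t(u_t)=\langle\ell_t,w-u_t\rangle-\tfrac{\lambda b}2\mathbf 1\{I_t\ne0\}.\tag{5}$$

Let $\tilde w_t$ be the learner's decisions when it is fed $\ell_1,\ell_2,\dots$ with the same seed. Define its wealth by $W_t=\epsilon G-\sum_{s\le t}\langle\ell_s,\tilde w_s\rangle$.

Apply safety to $\ell_1,\dots,\ell_{t-1}$, followed by a vector of norm $G$ in the direction of $\tilde w_t$, followed by zeros. This gives $G\|\tilde w_t\|\le W_{t-1}$. Safety also gives $W_t\ge0$, so $W$ is a nonnegative martingale.

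Let $\mathcal B_t$ be the event that $\|\tilde w_s\|>r/4$ for some $s\le t$. It is determined by $I_{<t}$ and the seed. The maximal inequality for nonnegative martingales gives
$$\mathbb P(\mathcal B_T)\le4\epsilon/r\le4/C.\tag{6}$$
Outside $\mathcal B_t$, induction using (5) shows that $w_t=\tilde w_t$.

**The comparator's gain.** The conditional mean of $U_{j,i}$ given $I_{1:T}$ is $3r/4+r/8$ if $X_{j,i}>0$, and $3r/4-r/8$ otherwise. Hence $\mathbb E[X_{j,i}U_{j,i}]=\frac r8\mathbb E|X_{j,i}|$.

The centered binomial $X_{j,i}$ has variance $v\ge0.95qn\ge0.95$ and fourth moment at most $3v^2+v\le4.1v^2$. Hölder's inequality gives
$$\mathbb E|X_{j,i}|\ge v^{3/2}\big/(\mathbb EX_{j,i}^4)^{1/2}\ge0.4\sqrt{qn}.$$
Since $rm\sqrt{qn}=M\sqrt N$,
$$-\mathbb E\sum_t\langle\ell_t,u_t\rangle=\lambda\sum_{j,i}\mathbb E[X_{j,i}U_{j,i}]\ge\frac{\lambda KM\sqrt N}{20}.\tag{7}$$

**The learner's gain after leaving.** Let $\Delta_{t,i}=q_{t,i}-q$. For any $w$, put $x_i=(u_{t,i}-\max\{w_i,-r\})_+\in[0,2r]$. By (4) and $\phi_b(x)\ge x_+-b/2$,
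$$F_t(w)-F_t(u_t)\ge\lambda\sum_i\big(\Delta_{t,i}x_i-5qb\big)\ge-2\lambda r\|\Delta_t\|_1-5\lambda mqb.\tag{8}$$

Use (5) outside $\mathcal B_t$ and (8) on $\mathcal B_t$, together with three facts:

- $\mathbb E[\mathbf 1_{\mathcal B_t^c}\langle\ell_t,\tilde w_t\rangle]=0$, because $\ell_t$ is independent of $I_{<t}$ and the seed.
- Given $U$, $I_{<t}$ and the seed, the mean of $\langle\ell_t,u_t\rangle$ is at least $-\lambda r\|\Delta_t\|_1$.
- Under the same conditioning, the last term in (5) has mean at least $-5\lambda mqb$, by (4).

The result is
$$\mathbb E\,\mathrm{Reg}_T\ge-\mathbb E\sum_t\langle\ell_t,u_t\rangle-3\lambda r\,\mathbb E\sum_t\mathbf 1_{\mathcal B_t}\|\Delta_t\|_1-5\lambda mqbT.\tag{9}$$

By (4), $\Delta_{t,i}^2\le16q(\sqrt{q_{t,i}}-\sqrt q)^2$. Lemma 11(d) bounds $\sum_i(\sqrt{q_{t,i}}-\sqrt q)^2$ by the KL divergence of the conditional law of $I_t$ from its unconditional law. By the chain rule, the expectations of these divergences sum to the mutual information between $U$ and $I_{1:T}$, which is at most $Km\ln2$. Hence $\mathbb E\sum_{t,i}\Delta_{t,i}^2\le16qKm$.

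By the Cauchy–Schwarz inequality, (6) and $T\le2Kn$,
$$3\lambda r\,\mathbb E\sum_t\mathbf 1_{\mathcal B_t}\|\Delta_t\|_1\le3\lambda r\sqrt{\frac{4Tm}C}\sqrt{16qKm}\le24\sqrt{\frac2C}\,\lambda KM\sqrt N\le\frac{\lambda KM\sqrt N}{40}.$$

**Combining the terms.** Substituting this and (7) into (9),
$$\mathbb E\,\mathrm{Reg}_T\ge K\Big(\frac{GM\sqrt N}{80}-\frac{25G^2N^2}{Lmn}\Big)\ge\frac{KGM\sqrt N}{160}.$$
If $m=d$, this is at least $c\,\Psi(M\sqrt K)$ by the definition of $N$. Otherwise $m\ge n/8000$, and $LM\ge G$ gives $N\ge cn$. The regret is then at least $cGM\sqrt{KT}\ge c\,\Psi(M\sqrt K)$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 6

The mean of $p_t$ lies in $\mathcal K$ and $\|h_t\|\le G$. Hence $\|w_t\|\le3M$, and $|Y_t|\le1/16$ on $\mathcal K$. Put $\Lambda=(d+2)\ln T+1$.

**Lemma 8 (One-Sided Regret).** *Let $\|v\|\le2M$, $0\le y\le M/G$ and $0<\eta\le1/(96GM)$. With $r_t=\langle g_t,w_t-v+yh_t\rangle$, every run satisfies*
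$$\sum_tr_t\le\frac\Lambda\eta+100\,\eta\sum_t(r_t)_-^2.$$

*Proof.* For $|x|\le1/16$,
$$e^{\chi(x)}\le1+x+x^2-64x_-^2.\tag{10}$$
For $x\ge0$ this is $e^x\le1+x+x^2$. For $x<0$, use also $e^{-100x^2}\le1-75x^2$ and $75e^x\ge64$.

Each $Y_t$ is linear and $\chi$ is concave, so $p_t$ is log-concave. By the choice of $w_t$, the variable $Y_t$ has mean zero under $p_t$. Lemma 11(c) and (10) give $\int e^{\chi(Y_t)}p_t\le1$. Writing $S=\sum_t\chi(Y_t)$ and multiplying over rounds, we obtain $\int_{\mathcal K}e^S\le\mathrm{vol}(\mathcal K)$.

We finish with the shrinking argument of Blum and Kalai (1999). Let $\omega=(\eta,\eta v,\eta y)$. The function $S$ is concave and $|S|\le T/2$. Thus $S\ge S(\omega)-1$ on the set $(1-1/T)\omega+\mathcal K/T$, which has relative volume $T^{-(d+2)}$. Hence $S(\omega)\le\Lambda$. Since $Y_t(\omega)=\eta r_t$, this is the claim. ∎

**Lemma 9 (Hint Error).** *The hints of Algorithm 1 satisfy*
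$$\mathbb E\sum_t\|h_t-\mu_t\|^2\le C\big(k\sigma^2+k^2\Sigma^2+kdL\Gamma+kG^2\big).$$

*Proof.* Let $\rho_t=\mathbb E_t\|g_t-\mu_t\|$. Lemma 3 gives $\mathbb E\sum_t\rho_t^2\le2\sigma^2+8\pi dL\Gamma$.

Call round $t$ bad if $\|g_t-\mu_t\|>16\rho_t$. This has conditional probability at most $1/16$. A union bound over subsets shows that a given window of $k$ rounds has a bad majority with probability at most $2^k16^{-k/2}\le1/T$.

Let $t>k$, and suppose the preceding window has no bad majority. Then a majority of its gradients lie within
$$R_t=\max_{1\le j\le k}\big(16\rho_{t-j}+\|\mu_{t-j}-\mu_t\|\big)$$
of $\mu_t$. A ball of radius $2R_t$ around any of them contains them all, so the selected ball has radius at most $2R_t$. Two majorities intersect, and therefore $\|h_t-\mu_t\|\le3R_t$. Moreover,
$$R_t^2\le512\sum_{j=1}^k\rho_{t-j}^2+2k\sum_{s=t-k+1}^t\|\mu_s-\mu_{s-1}\|^2.$$
Sum over $t$. The first $k$ rounds and the windows with a bad majority contribute at most $(k+4)G^2$ in expectation. ∎

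**Completing the proof.** Fix $0<y\le M/G$. We apply Lemma 8 in one of two ways.

- In general, use the pair $(u,y)$ and set $\hat h_t=h_t$.
- If $\Sigma=0$, use the pair $(u-y\mu_1,0)$ and set $\hat h_t=\mu_1$.

In both cases
$$r_t=\langle g_t,w_t-u\rangle+y\langle g_t,\hat h_t\rangle.$$
Let $Q=\mathbb E\sum_t\|\hat h_t\|^2$ and $\mathcal E=\mathbb E\sum_t\|\hat h_t-\mu_t\|^2$.

Convexity gives $\langle g_t,w_t-u\rangle\ge\langle z_t,w_t-u\rangle\ge-4M\|z_t\|$. Hence
$$(r_t)_-\le4M\|z_t-\mu_t\|+4M\|\mu_t-\hat h_t\|+5M\|\hat h_t\|,$$
and so
$$\mathbb E\sum_t(r_t)_-^2\le75M^2(\sigma^2+\mathcal E+Q).$$

Next, Lemma 11(b) gives
$$\langle\nabla F_t(w_t),\hat h_t\rangle\ge\tfrac12\|\hat h_t\|^2-\tfrac12\|\nabla F_t(w_t)-\hat h_t\|^2\ge\tfrac12\|\hat h_t\|^2-\|\hat h_t-\mu_t\|^2-2L\Gamma_t.$$
Together with (2), this yields
$$\mathbb E\sum_tr_t\ge\mathbb E\,\mathrm{Reg}_T(u)+\Gamma+y\big(Q/2-\mathcal E-2L\Gamma\big).$$

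Choose $\eta=y/(15000M^2)$, which Lemma 8 allows. The terms in $Q$ cancel, leaving
$$\mathbb E\,\mathrm{Reg}_T(u)\le\frac{15000\Lambda M^2}y+\frac y2\sigma^2+\frac{3y}2\mathcal E-(1-2yL)\Gamma.\tag{11}$$

If $\Sigma=0$, then $\mathcal E=0$. Optimizing over $y\le1/(2L)\le M/G$ gives $O(M\sigma\sqrt\Lambda+\Lambda LM^2)$.

In general, insert Lemma 9 into (11). For $y\le c/(kdL)$, the total coefficient of $\Gamma$ is nonpositive. Optimizing over this range gives
$$O\Big(M\sqrt{\Lambda\,(k\sigma^2+k^2\Sigma^2+kG^2)}+kd\Lambda LM^2\Big).$$
Since $G\le LM$, this is the first bound of the theorem. ∎

### C.2 Proof of Theorem 7

We begin with a hypercube argument of the kind used by Agarwal et al. (2012), adapted to an unconstrained learner.

Fix $1\le m\le d$ and $m\le N\le T$. Put $p=N/T$ and $\alpha=\frac1{16}\sqrt{m/N}$. Let $a$ be uniform on $\{\pm1/\sqrt m\}^m$. Given $a$, draw $\xi_t$ independently with
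$$\mathbb P(\xi_t=\pm e_i)=\frac p{2m}\big(1\mp\alpha\sqrt m\,a_i\big)\quad(i\le m),\qquad\mathbb P(\xi_t=0)=1-p.$$

Let $\Phi(w)=\frac G2\phi_M(\|w\|-M)$. This function is convex and $G/2$-Lipschitz, with smoothness at most $G/(2M)\le L/2$. It vanishes for $\|w\|\le M$, and $\Phi(w)\ge G\|w\|/8$ for $\|w\|\ge2M$.

**Lemma 10.** *Let $0\le\lambda\le G/2$. For each $a$, let $u_a$ have norm at most $M$ and first $m$ coordinates $Ma/2$. On the losses $\lambda\langle\xi_t,w\rangle+\Phi(w)$, any learner whose decision depends only on $\xi_{<t}$ and its seed has expected regret at least $\lambda M\sqrt N/64$ against $u_a$, on average over $a$.*

*Proof.* Put $\kappa=\lambda p\alpha/\sqrt m\le G/8$. Let $x_t$ be the first $m$ coordinates of $w_t$ if $\|w_t\|\le2M$, and zero otherwise. The learner's conditional expected loss is at least $-\kappa\langle a,x_t\rangle$, and the comparator's is $-\kappa M/2$.

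Compare the law of $\xi_{1:T}$ given $a$ with its law for $\alpha=0$. By Lemma 11(d), the mutual information between $a$ and $\xi_{1:T}$ is at most $Tp\alpha^2=m/256$. The coordinates of $a$ are independent, so their individual mutual informations sum to at most this amount. Pinsker's inequality in each coordinate gives
$$\mathbb E\big\|\mathbb E[a\mid\xi_{<t}]\big\|^2\le\frac2m\cdot\frac m{256}=\frac1{128}.$$
Thus $\mathbb E\langle a,x_t\rangle\le2M/\sqrt{128}\le M/4$. The regret is at least $\kappa TM/4=\lambda M\sqrt N/64$. ∎

**The noise term.** Take $m=1$, $N=T$ and $\lambda=\min\{G/2,\sqrt{s/T}\}$. The environment is admissible and $\sigma^2(u_a)\le s$. In every dimension we obtain the lower bound
$$c\min\{GM\sqrt T,\ M\sqrt s\}.\tag{12}$$

**Removing noise at the comparators.** Now let $d\ge3$, $m=\min\{\lfloor(d-1)/2\rfloor,T\}$ and $\lambda\le G/512$. We modify the losses near all candidate comparators at once, using affine pieces indexed by a packing, as in Feldman (2016).

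By a volume comparison, a maximal $1/2$-separated subset of the unit ball of $\mathbb R^m$ has at least $2^m$ points. Lifting them to the upper unit hemisphere of $\mathbb R^{m+1}$ does not decrease distances. This gives unit vectors $\psi_a$ with $\langle\psi_a,\psi_{a'}\rangle\le7/8$ for $a\ne a'$. In the first $2m+1$ coordinates, set
$$u_a=\tfrac M2(a,\psi_a),\qquad\zeta_a=\delta\,(0,\psi_a),\qquad\delta=\frac{32\lambda}{\sqrt m},\qquad\beta=\frac L{4p}.$$
Note that $\delta\le G/16\le\beta M/4$.

For $\xi\in\{\pm e_1,\dots,\pm e_m\}$, define
$$l_0(x)=\lambda\langle\xi,x\rangle,\qquad l_a(x)=\lambda\langle\xi,u_a\rangle+\langle\zeta_a,x-u_a\rangle+\delta^2/\beta.$$
Let $l$ be the maximum of $l_0$ and all the $l_a$. With $H=\beta(I+m\xi\xi^\top)$, put
$$f^\xi(w)=\min_x\Big\{l(x)+\tfrac12(w-x)^\top H(w-x)\Big\},\qquad f^0=0.$$
The loss on round $t$ is $f^{\xi_t}+\Phi$. It is determined by $\xi_t$, so observing it reveals nothing further about the true $a$.

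*Admissibility.* The function $f^\xi$ is convex and inherits the Lipschitz constant $\max\{\lambda,\delta\}\le G/2$ of $l$. If $x$ is the minimizer at $w$, then using the same $x$ at $w+y$ gives
$$f^\xi(w+y)\le f^\xi(w)+\langle H(w-x),y\rangle+\tfrac12y^\top Hy.$$
Thus $\nabla f^\xi(w)=H(w-x)$. For every $a$, we have $\mathbb E[H\,\mathbf 1\{\xi\ne0\}]\preceq2p\beta I=\frac L2I$. By Lemma 11(b), $\mathbb Ef^\xi$ is $L/2$-smooth, so the environment is admissible.

*The gradient at $u_a$.* Let $x=u_a-\zeta_a/\beta$. Since $\zeta_a\perp\xi$, we have $l_a(x)=l_0(x)=\lambda\langle\xi,u_a\rangle$. For $a'\ne a$,
$$l_a(x)-l_{a'}(x)=\lambda\langle\xi,u_a-u_{a'}\rangle+\big(1-\langle\psi_a,\psi_{a'}\rangle\big)\Big(\frac{\delta M}2-\frac{\delta^2}\beta\Big)\ge-\frac{\lambda M}{\sqrt m}+\frac{\delta M}{32}=0.$$
Hence $H(u_a-x)=\zeta_a\in\partial l(x)$, and $x$ is the minimizer at $w=u_a$. For every $\xi\ne0$, therefore,
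$$\nabla f^\xi(u_a)=\zeta_a,\qquad f^\xi(u_a)=\lambda\langle\xi,u_a\rangle+\frac{\delta^2}{2\beta}.$$
In particular, $\sigma^2(u_a)=N(1-p)\delta^2$.

*The regret.* Since $l\ge l_0$,
$$f^\xi(w)\ge\lambda\langle\xi,w\rangle-\frac{\lambda^2}{2\beta(1+m)}\ge\lambda\langle\xi,w\rangle-\frac{\delta^2}{2\beta}.$$
The modification thus reduces the regret by at most $\delta^2/\beta$ on each round with $\xi_t\ne0$. By Lemma 10, for some $a$,
$$\mathbb E\,\mathrm{Reg}_T(u_a)\ge\frac{\lambda M\sqrt N}{64}-\frac{4096\lambda^2N^2}{mLT}\ge\frac{\lambda M\sqrt N}{128},$$
provided $\lambda N^{3/2}\le2^{-19}mLMT$.

**Choosing the parameters.** First take $N=T$ and $\lambda=\min\{G/512,\ 2^{-19}mLM/\sqrt T\}$. Then $\sigma(u_a)=0$, and the lower bound is
$$c\min\{GM\sqrt T,\ mLM^2\}.\tag{13}$$
If $m=T$, this is $cGM\sqrt T$ and the theorem follows. Otherwise $m\ge d/4$.

Next take $\lambda=G/512$ and $N=\min\{T,\ ms/G^2,\ (2^{-10}mLMT/G)^{2/3}\}$. If $N\ge m$, the construction applies with $\sigma^2(u_a)\le s$ and gives $cGM\sqrt N$. If $N<m$, then (13) is already at least $cGM\sqrt N$. Either way we obtain
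$$c\min\big\{GM\sqrt T,\ M\sqrt{ds},\ (dLG^2M^4T)^{1/3}\big\}.\tag{14}$$

The largest of (12), (13) and (14) is at least a third of their sum. The theorem follows from the inequality $\min\{x+X,\ y+Y\}\le x+y+\min\{X,Y\}$ for nonnegative numbers. ∎

## D Supporting Lemmas

**Lemma 11.**

(a) *Let $f$ be a random convex $G$-Lipschitz function whose mean $F$ is differentiable at $w$. Then $f$ is almost surely differentiable at $w$, and $\mathbb E\nabla f(w)=\nabla F(w)$.*

(b) *A differentiable convex function $F$ on $\mathbb R^d$ is $L$-smooth if and only if $\mathcal D_F(x,y)\le\frac L2\|x-y\|^2$ for all $x,y$. In that case $\|\nabla F(x)-\nabla F(y)\|^2\le2L\,\mathcal D_F(x,y)$.*

(c) *If $Y$ is a linear function of a vector with a log-concave density and $\mathbb EY=0$, then $\mathbb EY^2\le64\,\mathbb EY_-^2$.*

(d) *For distributions $P,Q$ on a finite set, $2\,\mathrm{TV}(P,Q)^2\le\mathrm{KL}(P\|Q)$ and*
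$$\sum_i\big(\sqrt{P_i}-\sqrt{Q_i}\big)^2\le\mathrm{KL}(P\|Q)\le\sum_i\frac{(P_i-Q_i)^2}{Q_i}.$$

*Proof.* (a) In each coordinate, the right derivative of $f$ at $w$ is at least the left derivative. By dominated convergence both have mean $\partial_iF(w)$, so they agree almost surely. A convex function with all partial derivatives at a point is differentiable there.

(b) This is Nesterov (2018, Theorem 2.1.5).

(c) We may assume $\mathbb EY^2=1$. Linear images of log-concave laws are log-concave, and a log-concave density on $\mathbb R$ with mean zero and variance one is at most $1$ (Lovász and Vempala, 2007, Lemma 5.5). Hence $\mathbb E|Y|\ge\int_0^{1/2}(1-2x)\,dx=1/4$. Since $Y$ is centered, $\mathbb EY_-\ge1/8$, and so $\mathbb EY_-^2\ge1/64$.

(d) See Tsybakov (2009, Section 2.4). ∎
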